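# The Cost of Making Sparsification Boolean

Claude

*Autonomous unpublished manuscript*

## Abstract

Khanna, Putterman and Sudan (2026) extended the theory of code sparsification from $\{0,1\}$-valued codes to real-valued codes. We ask whether the real-valued problem can instead be *reduced* to the Boolean one. Call a Boolean code $B$ a *proxy* for a real-valued code $C$ on the same coordinates if, for all input weights, every $(1\pm\delta)$-sparsifier of $B$ is a $(1\pm\epsilon)$-sparsifier of $C$. The code $B$ is otherwise arbitrary. For small constant $\epsilon$ and $1/\delta$ at most polylogarithmic, we prove:

1. Every proxy for spectral sparsification of $n$-vertex graphs has non-redundancy $\widetilde\Omega(n^{3/2})$, although spectral sparsifiers have $O(n)$ edges. The same lower bound holds for the $p$-th power energy for every fixed $p>1$, whereas cuts suffice for $p\le1$.
2. Every code with aspect ratio $\Delta$ and weighted sparsifiers of size $k$ (at accuracy $\epsilon/80$) has a proxy of chain length $\widetilde O(\Delta k^2)$. The exponent of $k$ cannot be lowered, even for $\{0,1,2\}$-valued CSPs.
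3. The exponent of $\Delta$ cannot be lowered either. Moreover, Cayley graphs over $\mathbb F_q^{14}$, for $q$ prime, have sparsifiers with $\mathrm{polylog}(q)$ generators, while every proxy has non-redundancy $\widetilde\Omega(q)$.

Our main tool shows that a Boolean code of small non-redundancy on tuples of vertices behaves, on small random vertex sets, like a CSP whose predicates rarely contain an AND.

## 1 Introduction

A real-valued code is a set $C\subseteq\mathbb R_{\ge0}^\Omega$. To sparsify it is to replace a weighting of the coordinates by one of small support, under which every codeword has nearly the same weight. For $\{0,1\}$-valued codes this problem is well understood. In this work, we ask whether the general problem reduces to that special case, and we measure what such a reduction has to lose.

### 1.1 Background

Let $m=|\Omega|\ge2$, and let $\mu\in\mathbb R^\Omega_{\ge0}$ be input weights. A *$(1\pm\epsilon)$-sparsifier* of $(C,\mu)$ is a vector $\nu\ge0$ with $\mathrm{Supp}(\nu)\subseteq\mathrm{Supp}(\mu)$ such that
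$$\langle\nu,c\rangle\in(1\pm\epsilon)\langle\mu,c\rangle\qquad\text{for all }c\in C.$$
Its size is $|\mathrm{Supp}(\nu)|$. We write $\mathrm{WS}(C,\epsilon)$ for the smallest size that suffices for every $\mu$. The notations $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors.

**Boolean Codes.** For $B\subseteq\{0,1\}^\Omega$, a set $F\subseteq\Omega$ is *non-redundant* if every $e\in F$ has a word of $B$ that is $1$ at $e$ and $0$ on the rest of $F$. The largest size of such a set is $\mathrm{NRD}(B)$. The *chain length* $\mathrm{CL}(B)$ is the largest $r$ for which there are coordinates $e_1,\dots,e_r$ and words $b^1,\dots,b^r\in B$ with $b^i_{e_i}=1$ and $b^i_{e_j}=0$ for $j<i$. Generalizing results for cuts [BK96] and linear codes [KPS24, KPS25], Brakensiek and Guruswami [BG25] proved that for $\delta\in(0,1)$,
$$\mathrm{NRD}(B)\le\mathrm{CL}(B)\le\mathrm{WS}(B,\delta)\le O\big(\mathrm{CL}(B)\log^6(m)/\delta^2\big).\tag{1}$$

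**Real-Valued Codes.** Khanna, Putterman and Sudan [KPS26] developed analogues of these parameters for real-valued codes. Their central example is the *$p$-spectral code*
$$C_{n,p}=\big\{(|x_u-x_v|^p)_{uv}:x\in\mathbb R^n\big\}$$
on the edges of the complete graph. Sparsifying $C_{n,2}$ is spectral sparsification [ST11], for which $O(n/\epsilon^2)$ edges suffice [BSS09]. For unweighted graphs, [KPS26] obtains near-linear size for every fixed $p\ge1$.

**Reducing One to the Other.** Some real-valued problems are Boolean problems in disguise. A cut sparsifier preserves $\sum\mu_{uv}|x_u-x_v|$ for every real vector $x$, because this energy is a nonnegative combination of cuts. Spectral sparsification of Cayley graphs over $\mathbb F_2^d$ is sparsification of a linear code [KPS24].

Subtraction gives more examples. Suppose the vertices carry labels from a fixed finite set. The indicator that an edge joins labels $i\ne j$ is $\frac12(\mathrm{cut}_{\{i\}}+\mathrm{cut}_{\{j\}}-\mathrm{cut}_{\{i,j\}})$. Hence, with a constant-factor loss in accuracy, cut sparsifiers handle every symmetric edge cost that vanishes exactly on equal labels.

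Particular reductions are known to fail. Replacing each nonzero entry by $1$ does not work [BG25, BGP25, KPS26]. A cut sparsifier need not be a spectral sparsifier [ST11, Section 5.3], and the two notions have different optimal constants on the clique [CST22]. Each of these results concerns one fixed Boolean code, and leaves open that a better code would succeed. This leads to our question, which to our knowledge has not been studied:

> *Can every real-valued code be sparsified by sparsifying a suitable Boolean code in its place?*

### 1.2 Our Contributions

**Definition 1.1.** Let $\delta\in(0,1)$ and $\epsilon>0$. A code $B\subseteq\{0,1\}^\Omega$ is a *$(\delta,\epsilon)$-proxy* for $C\subseteq\mathbb R_{\ge0}^\Omega$ if, for every $\mu$, every $(1\pm\delta)$-sparsifier of $(B,\mu)$ is a $(1\pm\epsilon)$-sparsifier of $(C,\mu)$. Its *distortion* is $\epsilon/\delta$.

The reduction must keep the coordinates and must work for all input weights. Apart from this, $B$ need not be explicit, linear or symmetric. We allow $\epsilon\ge1$, in which case only the upper estimate has content. Asking the implication only of small sparsifiers gives essentially the same notion (Remark 2.3).

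The unit vectors always form a proxy, of non-redundancy $m$. By (1), the worst-case size delivered by a proxy is at least $\mathrm{NRD}(B)$ and at most $\widetilde O(\mathrm{CL}(B)/\delta^2)$. We therefore prove lower bounds on $\mathrm{NRD}$ and upper bounds on $\mathrm{CL}$.

#### 1.2.1 Spectral Graph Sparsification

**Theorem 1.2.** Fix $p>1$ and let $n$ be sufficiently large. Every proxy $B$ for $C_{n,p}$ with distortion at most $K$ satisfies

1. $\mathrm{NRD}(B)=\Omega_p\!\left(\dfrac{n^{3/2}}{K^{3/(p-1)}\sqrt{\log n}}\right)$, and
2. $\mathrm{NRD}(B)=\Omega\!\left(\dfrac{n}{\log^2n}\left(\dfrac{n^{p-1}}{K}\right)^{1/(p+1)}\right)$.

The cut code has chain length $n-1$, and it is a proxy of distortion $1$ when $0<p\le1$ (Proposition 5.1). So at polylogarithmic distortion, $p=1$ is the exact threshold for near-linear proxies.

For $p>1$, the cut code is a $(\frac12,2n^{p-1})$-proxy. By Item 2, every proxy of non-redundancy $\widetilde O(n)$ has distortion $\widetilde\Omega(n^{p-1})$. In this sense, *no Boolean code of near-linear non-redundancy controls the spectrum substantially better than cuts do*. At constant distortion, Item 2 gives the exponent $2p/(p+1)$, which tends to $2$ as $p$ grows. We do not determine the exact exponent for $p=2$, which lies between $3/2$ and $2$.

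#### 1.2.2 A Quadratic Cost for Bounded Aspect Ratio

A code has *aspect ratio* at most $\Delta$ if each codeword can be scaled so that its nonzero entries lie in $[1,\Delta]$. For such codes there is a general reduction.

**Theorem 1.3.** Let $C$ have aspect ratio at most $\Delta$, let $\epsilon\in(0,1)$, and let $k=\mathrm{WS}(C,\epsilon/80)$. Then $C$ has an $(\epsilon/4,\epsilon)$-proxy $B$ with
$$\mathrm{CL}(B)=O\big(\Delta k^2\epsilon^{-1}\log^2(m\Delta/\epsilon)\big).$$

The exponent of $k$ is optimal, even for $\Delta=2$. For $f:\{0,1\}^t\to\{0,1,2\}$, let $C_{f,n}$ be the code of the valued CSP with predicate $f$. Its coordinates are the $t$-tuples $e$ of distinct elements of $[n]$, and each assignment $h\in\{0,1\}^n$ gives the codeword $(f(h(e)))_e$.

**Theorem 1.4.** For every integer $a\ge2$ and every $K\ge2$, there are $t=K^{O_a(1)}$ and $f:\{0,1\}^t\to\{0,1,2\}$ such that for all $n\ge(48t)^2$:

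1. $\mathrm{WS}(C_{f,n},\epsilon)\le n\epsilon^{-2}\,\mathrm{polylog}(m/\epsilon)$ for all $\epsilon\in(0,1)$, where $m\le n^t$.
2. Every $(\delta,\epsilon)$-proxy for $C_{f,n}$ with $\epsilon\le1/10$ and distortion at most $K$ has non-redundancy at least $n^{2-1/a}/(K^{O_a(1)}\log n)$.

#### 1.2.3 A Superpolynomial Cost for Unbounded Aspect Ratio

For a prime $q$, let $\mathrm{Cay}_{q,d}$ have coordinates $u\in\mathbb F_q^d$ and, for each $x\in\mathbb F_q^d$, the codeword
$$c^x_u=1-\cos(2\pi\langle u,x\rangle/q).$$
Up to scaling, the numbers $\langle\mu,c^x\rangle$ are the Laplacian eigenvalues of the Cayley graph with generator weights $\mu$. This code has aspect ratio $\Theta(q^2)$. Cayley graphs have sparsifiers with polylogarithmically many generators [HLM+26], and over abelian groups logarithmically many suffice [BKMT26].

**Theorem 1.5.** Let $q$ be a sufficiently large prime, and let $11\le d\le\log_2q$. Every proxy $B$ for $\mathrm{Cay}_{q,d}$ with distortion at most $K$ satisfies
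$$\mathrm{NRD}(B)=\Omega\!\left(\frac{q^{\,2-8/(d-6)}}{Kd^2\log q}\right).$$

For $d=14$, the bound is $\Omega(m^{1/14}/(K\log m))$, for a code with sparsifiers of size $\mathrm{polylog}(m)$. For $d=\lfloor\log_2q\rfloor$, it is $\Omega(\Delta/(K\log^3\Delta))$, while $k$ and $\log m$ are $\mathrm{polylog}(\Delta)$ at constant $\epsilon$. So the exponents of both $k$ and $\Delta$ in Theorem 1.3 are optimal.

### 1.3 Technical Overview

**From Proxies to Random Words.** By linear programming duality, a proxy expresses each $c\in C$ approximately as a signed combination of Boolean words, with total mass at most $Kc_e$ at each coordinate $e$. Taking random unions, as in [BG25], turns such a combination into a random Boolean word that vanishes wherever $c$ does. In the other direction, we prove Theorem 1.3 by randomly rounding the members of a small cover of $C$.

**Finding a CSP.** Place the vertices of a graph in three classes $0,1,2$. Suppose a word contains the edges between classes $0$ and $2$ and no others. By putting $u$ in class $0$, $v$ in class $2$, and all other vertices in class $1$, we isolate the edge $uv$. This is the familiar AND obstruction [FK17, KPS25].

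The words of a proxy can be far less orderly. They may contain noise that depends on the entire labeling, and a single noisy edge ruins the isolation. Our key lemma shows that small non-redundancy limits the entropy of this noise. Near a few vertices, the noise is then predictable, and its law barely changes when other vertices are relabeled. We can therefore fix the noise and choose coordinates that avoid it. For graphs, this shows that edge densities between classes obey an approximate triangle inequality, which $|x-y|^p$ violates. The information-theoretic step is in the style of lower bounds for set disjointness [Raz92, BJKS04].

**Propagating Zeros.** In any set of many more than $\mathrm{NRD}(B)$ coordinates, most coordinates are forced to vanish once the others do. We arrange such sets so that the forced coordinate has a larger real value than the rest, and we iterate, as in graph bootstrap percolation [BBM12]. Eventually tiny values force a huge one, which a proxy of small distortion cannot allow. For graphs, the resulting instance is a randomly placed variant of the example in [ST11].

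## 2 Preliminaries

### 2.1 Non-Redundancy and Closure

Adding to $B$ the zero word and all unions (coordinatewise ORs) of its words does not change $\mathrm{NRD}(B)$; see [BCK20, BG25]. Indeed, if a union isolates a coordinate within a set, so does one of its constituents. We denote the enlarged code by $B^\vee$.

For $F\subseteq\Omega$, let $\mathrm{cl}_B(F)$ be the set of $e$ such that every word of $B$ vanishing on $F$ vanishes at $e$. This operator is monotone and idempotent. A minimal subset of $F$ with the same closure is non-redundant, so it has at most $\mathrm{NRD}(B)$ elements.

**Lemma 2.1 (Cleaning).** Let $(e_1,\dots,e_g)$ be a random sequence of coordinates, and let $i\in[g]$ be uniform and independent of it. Suppose that $e_i$ is uniform on $\Omega$ and that $\mathbb E\,\mathrm{NRD}(B|_{\{e_1,\dots,e_g\}})\le\theta g$. Then every $\Gamma\subseteq\Omega$ has a subset $\Gamma'$ with $|\Gamma\setminus\Gamma'|\le2\theta m$ such that, for all $e\in\Gamma'$,
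$$\Pr\big[e\in\mathrm{cl}_B(\Gamma\cap\{e_j:j\ne i\})\ \big|\ e_i=e\big]\ge\tfrac12.$$

*Proof.* Let $\Gamma'$ consist of all $e\in\Gamma$ that satisfy the inequality. Say that an index $i$ fails if $e_i\in\Gamma$ and $e_i\notin\mathrm{cl}_B(\Gamma\cap\{e_j:j\ne i\})$. The coordinates at the failing indices are distinct and form a non-redundant set. Hence $|\Gamma\setminus\Gamma'|/(2m)\le\Pr[i\text{ fails}]\le\theta$. ∎

### 2.2 A Dual Description of Proxies

Let $\mathrm{cone}(B)$ be the set of nonnegative combinations of words of $B$. Inequalities between vectors are coordinatewise.

**Lemma 2.2.** Let $B$ be a $(\delta,\epsilon)$-proxy for $C$ with distortion at most $K$, and let $c\in C$.

1. There are $\alpha,\beta\in\mathrm{cone}(B)$ with $c\le\alpha-\beta\le(1+\epsilon)c$ and $\alpha+\beta\le Kc$. In particular, $c\le\alpha\le Kc$, and so $K\ge1$ if $c\neq0$.
2. If $e\in\mathrm{cl}_B(F)$, then $c_e\le K\sum_{e'\in F}c_{e'}$.

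*Proof.* The pairs $(\mu,\nu)\ge0$ with $|\langle\nu-\mu,b\rangle|\le\delta\langle\mu,b\rangle$ for all $b\in B$ form a polyhedral cone. Adding a small positive constant to every entry of $\mu$ and $\nu$ keeps the pair in the cone and gives $\mu$ full support. So, by continuity, $(1+\epsilon)\langle\mu,c\rangle-\langle\nu,c\rangle\ge0$ on the whole cone.

By Farkas' lemma, there are $\alpha,\beta\in\mathrm{cone}(B)$ such that this linear form equals
$$\big[(1+\delta)\langle\mu,\alpha\rangle-\langle\nu,\alpha\rangle\big]+\big[\langle\nu,\beta\rangle-(1-\delta)\langle\mu,\beta\rangle\big]$$
plus a form with nonnegative coefficients. The coefficients of $\nu$ give $\alpha-\beta\ge c$. Those of $\mu$ give $(\alpha-\beta)+\delta(\alpha+\beta)\le(1+\epsilon)c$. Item 1 follows.

If $e\in\mathrm{cl}_B(F)$, then every $b\in B$ has $b_e\le\sum_{e'\in F}b_{e'}$. The same inequality then holds for $\alpha$, which gives Item 2. ∎

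Given $\alpha=\sum_b\lambda_bb\in\mathrm{cone}(B)$ and $\tau>0$, select each word $b$ independently with probability $1-\exp(-\tau\lambda_b)$, and take the union. We call the resulting word of $B^\vee$ the *$\tau$-sample* of $\alpha$. It equals $1$ at $e$ with probability $1-\exp(-\tau\alpha_e)$.

**Remark 2.3.** Suppose $\epsilon\le1/3$ and the implication in Definition 1.1 is required only for sparsifiers of size at most $\mathrm{WS}(B,\delta/3)$. Then $B$ is still a $(\delta/3,3\epsilon)$-proxy. To see this, let $\nu$ be a $(1\pm\delta/3)$-sparsifier of $(B,\mu)$. As above, we may assume that both have full support. A smallest $(1\pm\delta/3)$-sparsifier of $(B,\mu)$ is a $(1\pm\delta)$-sparsifier of both $(B,\mu)$ and $(B,\nu)$. It therefore approximates both weightings on $C$, so they agree on $C$ to within $1\pm3\epsilon$.

### 2.3 Codes on Tuples

Let $|V|=n$ and $t\ge2$, and let $V^{(t)}$ be the set of $t$-tuples of distinct vertices. We regard a code on edges as a code on $V^{(2)}$ by listing each edge twice, which preserves non-redundancy.

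For $Q\subseteq V$, let $b[Q]$ be the restriction of a word $b$ to the tuples inside $Q$. For disjoint $W,U\subseteq V$, put
$$B(W,U)=\{b[W\cup U]:b\in B,\ b[W]=0\}.$$

**Lemma 2.4.** Let $B\subseteq\{0,1\}^{V^{(t)}}$, and let $W,U$ be uniformly random disjoint sets of given positive sizes. Then
$$\mathbb E\,\mathrm{NRD}(B(W,U))\le3t\,\frac{|U|}{|W|}\,\mathrm{NRD}(B).$$

*Proof.* Choose a random set $Q$ of size $|W|+|U|$. Inside it, choose $J=\lfloor|Q|/|U|\rfloor\ge|W|/|U|$ random disjoint blocks $U_1,\dots,U_J$ of size $|U|$. Each pair $(Q\setminus U_i,U_i)$ is distributed as $(W,U)$. Let $F_i$ be a largest non-redundant set of $B(Q\setminus U_i,U_i)$. Every tuple in $F_i$ meets $U_i$.

Mark each block independently with probability $1/t$. Keep $e\in F_i$ if $U_i$ is marked and $e$ meets no other marked block. This has probability at least $\frac1t(1-\frac1t)^{t-1}\ge\frac1{3t}$.

The word isolating $e$ within $F_i$ vanishes on all tuples inside $Q\setminus U_i$, and hence on all tuples kept from other blocks. So the kept tuples are distinct and non-redundant for $B$. Taking expectations over the marks gives $\sum_i|F_i|\le3t\,\mathrm{NRD}(B)$. ∎

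### 2.4 Sauer–Shelah, Its Relatives, and Entropy

We use the following known results.

**Theorem 2.5 ([Sau72, She72]).** A Boolean code on $m$ coordinates with VC-dimension $d$ has at most $(m+1)^d$ words.

A shattered set is non-redundant, so the VC-dimension is at most the non-redundancy.

A set $\mathcal H\subseteq\mathbb R^\Omega$ *shatters $A$ with margin $\eta$* if there are thresholds $s_e$ such that, for every $A'\subseteq A$, some $v\in\mathcal H$ has $v_e\ge s_e+\eta$ on $A'$ and $v_e\le s_e-\eta$ on $A\setminus A'$.

**Theorem 2.6 ([ABCH97, Lemma 3.5]).** Let $\mathcal H\subseteq[0,M]^\Omega$, where $0<\eta<1\le M$, and let $d\ge1$. If $\mathcal H$ shatters no set of more than $d$ coordinates with margin $\eta/4$, then it is covered by $\exp(O(d\log^2(mM/\eta)))$ balls of $\ell_\infty$-radius $\eta$.

A *box* in $[w]^a$ is a product $\prod_{r=1}^a\{l_r,u_r\}$ with $l_r<u_r$. Its *top corner* is $(u_1,\dots,u_a)$.

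**Theorem 2.7 ([Erd64]).** A subset of $[w]^a$ that contains no box has size $O_a(w^{a-2^{1-a}})$.

Entropy $H$ and mutual information $I$ are in nats. Pinsker's inequality says that relative entropy $x$ implies total variation distance at most $\sqrt{x/2}$. Shearer's inequality [CGFS86] says that if each coordinate of $Z$ appears in at least $r$ of the restrictions $Z_1,\dots,Z_J$, then $\sum_jH(Z_j)\ge rH(Z)$. Finally, guessing the most likely value of $Z$ given $X$ fails with probability at most $H(Z\mid X)$, since $1-x\le\ln(1/x)$.

## 3 Warming-Up: Building Proxies by Randomized Rounding

In this section, we prove Theorem 1.3. Scale the codewords so that $C\subseteq(\{0\}\cup[1,\Delta])^\Omega$. We may assume that $C$ has a nonzero word, so that $k\ge1$. Let $\hat C$ be the Boolean code of supports of $C$. The next two claims adapt lower bound arguments from [BG25, KPS26].

**Claim 3.1.** $\mathrm{CL}(\hat C)\le k$.

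*Proof.* Take a chain $e_1,\dots,e_r$, witnessed by the supports of $c^1,\dots,c^r\in C$. Give $e_j$ weight $M^{-j}$, where $M=17\Delta^2$, and give all other coordinates weight $0$. Then $M^{-j}\le\langle\mu,c^j\rangle\le2\Delta M^{-j}$. So any $(1\pm\frac12)$-sparsifier has $\nu_{e_j}\le4\Delta M^{-j}$ for all $j$. If $\nu_{e_i}=0$, then
$$\langle\nu,c^i\rangle\le\sum_{j>i}4\Delta^2M^{-j}<\tfrac12M^{-i},$$
which is impossible. Hence $r\le k$. ∎

**Claim 3.2.** There is $\mathcal N\subseteq C$ with $\ln|\mathcal N|=O(k\epsilon^{-1}\log^2(m\Delta/\epsilon))$ such that every $c\in C$ has some $c'\in\mathcal N$ with $\exp(-\epsilon/10)\,c\le c'\le\exp(\epsilon/10)\,c$.

*Proof.* Replace each nonzero entry $c_e$ by $1+\ln c_e$, and leave the zeros unchanged. Put $\theta=\epsilon/40$, and suppose the new code shatters $A$ with margin $\theta/2$. Then there are $\gamma_e>0$ such that $C$ realizes on $A$ every pattern of *low* entries $c_e\le\gamma_e$ and *high* entries $c_e\ge(1+\theta)\gamma_e$. Rescaling coordinates does not change $\mathrm{WS}$, so in bounding $|A|$ we may take $\gamma_e=1$.

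Let $\mu$ be the indicator of $A$. Let $\nu$ be a $(1\pm\theta/2)$-sparsifier of size at most $k$, and let $X$ be its total weight. The word that is low exactly on $\mathrm{Supp}(\nu)$ gives
$$X\ge(1-\theta/2)(1+\theta)(|A|-|\mathrm{Supp}(\nu)|)\ge|A|-k.$$
The word $c$ that is high exactly where $\nu_e>1+\theta/2$ gives
$$0\ge\langle\nu,c\rangle-(1+\theta/2)\langle\mu,c\rangle\ge(1+\theta)\big(X-(1+\theta/2)k\big)-(1+\theta/2)|A|.$$
Together, these imply $|A|\le10k/\theta$.

Now apply Theorem 2.6 with $\eta=\epsilon/20$, and choose one codeword from each nonempty ball. Two transformed words in one ball are within distance $\epsilon/10<1$. So the original words have the same support and the stated ratios. ∎

*Proof of Theorem 1.3.* For each $c\in\mathcal N$, draw $J=\Theta(\Delta\epsilon^{-2}\log(m|\mathcal N|))$ Boolean words. Each entry of each word is independently $1$ with probability $c_e/\Delta$. Let $B$ consist of all these words.

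By a Chernoff bound, with probability at least $3/4$ the following holds for every $c\in\mathcal N$: the sum of its $J$ words, multiplied by $\Delta/J$, lies in $(1\pm\epsilon/10)c$ coordinatewise. Suppose this happens. Then every word of $C$ is approximated by a member of $\mathrm{cone}(B)$, and the largest and smallest coordinatewise ratios differ by a factor of at most
$$\exp(\epsilon/5)\,\frac{1+\epsilon/10}{1-\epsilon/10}\le\exp(0.41\epsilon).$$
Since $(1+\epsilon/4)\exp(0.41\epsilon)\le1+\epsilon$ and $(1-\epsilon/4)\exp(-0.41\epsilon)\ge1-\epsilon$, the code $B$ is an $(\epsilon/4,\epsilon)$-proxy.

It remains to bound the chain length. Put $M=mJ|\mathcal N|$ and $r=\lceil8k\Delta\ln M\rceil$. Fix distinct coordinates $e_1,\dots,e_r$ and distinct draws $b^1,\dots,b^r$, where $b^i$ is drawn from $c^i$. These can form a chain only if $c^i_{e_i}>0$ for all $i$, so assume this.

Join $j<i$ when $c^i_{e_j}>0$. An independent set of this graph is a chain of $\hat C$, so by Claim 3.1 it has size at most $k$. By Turán's theorem, the graph has at least $r^2/(2k)-r/2\ge r^2/(4k)$ edges.

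Each edge specifies a separate entry $b^i_{e_j}$ that must be $0$ in a chain, but is $1$ with probability at least $1/\Delta$. So our fixed sequence is a chain with probability at most $\exp(-r^2/(4k\Delta))\le M^{-2r}$. There are at most $M^r$ sequences, so $\mathrm{CL}(B)<r$ with probability at least $1/2$. Claim 3.2 gives the stated bound on $r$. ∎

## 4 Finding a CSP Inside a Boolean Code

### 4.1 Key Lemma Statement

Let $\Sigma$ be an alphabet of size $\sigma$ with a distinguished *base symbol* $*$. A *balanced labeling* is a uniformly random map $h:V\to\Sigma$ with prescribed class sizes, each at least $\lfloor n/\sigma\rfloor$. For $y\in\Sigma^t$ and $T\subseteq[t]$, let $y^T$ agree with $y$ on $T$ and equal $*$ elsewhere.

Let $T_0,\dots,T_a\subseteq[t]$ be disjoint, with $T_1,\dots,T_a$ nonempty. For $M\subseteq[a]$, write $T_M=T_0\cup\bigcup_{r\in M}T_r$. A function $\varphi:2^{[t]}\to\{0,1\}$ *is an AND on $(T_0,\dots,T_a)$* if $\varphi(T_M)=1$ holds exactly for $M=[a]$.

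**Lemma 4.1.** Let $B\subseteq\{0,1\}^{V^{(t)}}$ have non-redundancy $R$. Let $h$ be a balanced labeling. Let $b\in B$ be a random word, depending arbitrarily on $h$, such that $b[h^{-1}(*)]=0$. For $y\in\Sigma^t$, let $D(y)=\Pr[b_e=1]$, where, given $(h,b)$, the tuple $e$ is uniform among those with $h(e)=y$. Let $g\ge1$ be an integer with $12\sigma tg\le n$, and put
$$\gamma=\frac{30\sigma t^3\sqrt{gR\ln n}}{n}.$$
Then for each $y\in\Sigma^t$ there is a random function $\varphi:2^{[t]}\to\{0,1\}$ with $\varphi(\emptyset)=0$ such that:

1. $|\mathbb E\,\varphi(T)-D(y^T)|\le2\gamma$ for all $T\subseteq[t]$.
2. For every $(T_0,\dots,T_a)$ as above,
$$\Pr[\varphi\text{ is an AND on }(T_0,\dots,T_a)]\le2^{a+2}\gamma+\frac{36\sigma t^2R}{ng^{a-1}}.$$

The rest of this section proves the lemma. We may assume $\gamma\le1$, as otherwise $\varphi=0$ works.

### 4.2 Setting Up the Experiments

Call $P=[t]\times[g]$ the set of *slots*, and put
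$$s=tg,\qquad J=\Big\lfloor\frac n{6\sigma s}\Big\rfloor,\qquad N=Js,\qquad\lambda=\frac{3t^3R\ln n}{N}.$$
Every class of $h$ has at least $3N$ vertices, and $N\ge n/(12\sigma)$. It follows that
$$2t\lambda/J\le\gamma^2.\tag2$$

For $A\subseteq P$, the experiment $\mathcal E_A$ samples $(h,b)$ and then draws vertices uniformly without replacement, as follows.

* It draws a set $W$ of $N$ vertices from class $*$.
* For each slot $(i,j)$, it draws a vertex $U_{ij}$. This vertex comes from class $y_i$ if $(i,j)\in A$, and from class $*$ otherwise.

Let $U$ be the array of slot vertices, and let $U_S$ denote the vertices in the slots $S\subseteq P$. The law of $h$ is invariant under permutations of $V$. So in every experiment, $(W,U)$ is a uniformly random choice of distinct vertices.

We will use the following entropy bound. Suppose $(Q,U_S)$ is a uniformly random disjoint pair with $|Q|\ge N$ and $|S|\le t$, and that $Q$ always lies in class $*$. Then $b[Q\cup U_S]\in B(Q,U_S)$. There are fewer than $n^t$ tuples, so Theorem 2.5 and Lemma 2.4 give
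$$H\big(b[Q\cup U_S]\ \big|\ Q,U_S\big)\le t\ln n\cdot\mathbb E\,\mathrm{NRD}(B(Q,U_S))\le\lambda.\tag3$$

### 4.3 Hiding and Predicting

Our first claim says that relabeling some slots barely affects the word on the remaining slots.

**Claim 4.2.** Let $S\subseteq A\subseteq P$ with $|S|\le t$, and let $P'=S\cup(P\setminus A)$. The laws of $(W,U,b[W\cup U_{P'}])$ under $\mathcal E_S$ and $\mathcal E_A$ are within total variation distance $\gamma$.

*Proof.* The two experiments differ only on the slots $A\setminus S=P\setminus P'$. First draw $W$ and the vertices for the slots in $P'$, and call this data $X_0$. Put $Y=b[W\cup U_{P'}]$. By (3), with $Q=W\cup U_{P\setminus A}$, we have $H(Y\mid X_0)\le\lambda$.

Now draw rounds $X_1,\dots,X_J$. Each round is an ordered list of $s$ fresh vertices from every class. The classes are large enough, since $N+s+Js\le3N$. By the chain rule, some $j\in[J]$ has
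$$I(Y;X_j\mid X_0,\dots,X_{j-1})\le\lambda/J.$$
Given only $X_0,\dots,X_{j-1}$, the list $X_j$ is uniform among lists of distinct unused vertices. Let $X'$ be another such uniform list, conditionally independent of $Y$. By Pinsker's inequality, $(X_0,Y,X_j)$ is within distance $\sqrt{\lambda/(2J)}$ of $(X_0,Y,X')$.

Either experiment can be completed by reading the vertices for $A\setminus S$ from fixed positions of $X_j$ that have the required classes. Reading the two choices of positions from $X'$ instead gives identical laws. So the distance is at most $2\sqrt{\lambda/(2J)}$, which is at most $\gamma$ by (2). ∎

Our second claim says that new vertices of class $*$ bring no surprises.

**Claim 4.3.** For every $S\subseteq P$ with $|S|\le t$, there is a function $\Phi_S$ such that, under $\mathcal E_S$,
$$\Pr\big[\Phi_S(W,U,b[W\cup U_S])=b[U_P]\big]\ge1-\gamma.$$
We may take $\Phi_\emptyset=0$.

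*Proof.* Under $\mathcal E_\emptyset$ we have $b[U_P]=0$. In general, let $Q=W\cup U_{P\setminus S}$, viewed as a set, and let $Z=b[Q\cup U_S]$. Condition on $Q$ and on the vertices in the slots of $S$. The other slots then hold a uniformly random list of distinct elements of $Q$, independent of $b$.

Independently of $b$, choose $J$ random disjoint subsets of $Q$, each of size $|P\setminus S|\le s$. Each is distributed as $U_{P\setminus S}$, and each tuple avoids at least $J-t$ of them. By Shearer's inequality, deleting the tuples that meet one of these subsets removes, on average, at most a $t/J$ fraction of the entropy of $Z$. Averaging over the conditioning, and using (2) and (3),
$$H\big(Z\ \big|\ W,U,b[W\cup U_S]\big)\le t\lambda/J\le\gamma.$$
Let $\Phi_S$ be the most likely value of $Z$, restricted to the tuples inside $U_P$. ∎

### 4.4 Concluding the Lemma

*Proof of Lemma 4.1.* For $j\in[g]^t$ and $T\subseteq[t]$, put
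$$e(j)=(U_{1j_1},\dots,U_{tj_t}),\qquad S(j,T)=\{(i,j_i):i\in T\}.$$
Let $\varphi_j(T)$ be the entry at $e(j)$ of the prediction $\Phi_S(W,U,b[W\cup U_S])$, where $S=S(j,T)$. This is defined in every experiment. To obtain $\varphi$, run $\mathcal E_P$ and set $\varphi=\varphi_j$ for a uniformly random $j$. Note that $\varphi(\emptyset)=0$.

*Item 1.* Fix $j$, and let $S=S(j,T)$. By Claim 4.2 with $A=P$, passing from $\mathcal E_P$ to $\mathcal E_S$ changes $\mathbb E\,\varphi_j(T)$ by at most $\gamma$. Under $\mathcal E_S$, Claim 4.3 gives $\varphi_j(T)=b_{e(j)}$ except with probability $\gamma$. In that experiment, $e(j)$ is a uniform tuple with labels $y^T$. This proves Item 1.

*Item 2.* Choose independent uniform permutations $\pi_1,\dots,\pi_t$ of $[g]$, and regard them as fixed for now. For $z\in[g]^a$, define $j(z)\in[g]^t$ by
$$j(z)_i=\begin{cases}\pi_i(z_r)&\text{if }i\in T_r\text{ for some }r\ge1,\\ \pi_i(1)&\text{otherwise.}\end{cases}$$
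The $g^a$ tuples $e(j(z))$ are distinct. Put $A_z=S(j(z),T_{[a]})$ and $M(z,z')=\{r:z_r=z'_r\}$. Writing $M=M(z,z')$, the slots of $e(j(z'))$ that lie in $A_z$ are exactly
$$S(j(z'),T_M)=S(j(z),T_M).\tag4$$

Call $z$ *realized* if some $b'\in B$ has $b'[W]=0$ and
$$b'_{e(j(z'))}=\varphi_{j(z')}\big(T_{M(z,z')}\big)\qquad\text{for all }z'\in[g]^a.$$
By (4), this event depends only on $(W,U,b[W\cup U_{A_z}])$.

We first bound its probability under $\mathcal E_{A_z}$. Fix $M\subseteq[a]$, and let $S=S(j(z),T_M)$. Consider the event that $\Phi_S$ predicts $b$ correctly on all tuples inside $U_{S\cup(P\setminus A_z)}$. By Claim 4.3, it has probability at least $1-\gamma$ under $\mathcal E_S$. By Claim 4.2, it has probability at least $1-2\gamma$ under $\mathcal E_{A_z}$.

If this event holds for all $2^a$ sets $M$, then (4) shows that $b'=b$ realizes $z$. We now apply Claim 4.2 once more, to $A_z\subseteq P$. It follows that under $\mathcal E_P$, each $z$ is realized with probability at least $1-(2^{a+1}+1)\gamma\ge1-2^{a+2}\gamma$.

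Finally, consider those $z$ that are realized and for which $\varphi_{j(z)}$ is an AND on $(T_0,\dots,T_a)$. If $z$ and $z'$ both have these properties, then the word realizing $z$ is $1$ at $e(j(z'))$ exactly when $z'=z$. So the corresponding tuples are non-redundant for $B(W,U_P)$.

Over the choice of the permutations, each $j(z)$ is uniform in $[g]^t$. Taking expectations and applying Lemma 2.4,
$$g^a\big(\Pr[\varphi\text{ is an AND}]-2^{a+2}\gamma\big)\le\frac{3tsR}N\le\frac{36\sigma t^2gR}n.$$
Dividing by $g^a$ proves Item 2. ∎

## 5 Applications to Graph Sparsification

### 5.1 What Cuts Achieve

We first record the standard comparison between cuts and $p$-energies.

**Proposition 5.1.** For $0<p\le1$, the cut code is an $(\epsilon,\epsilon)$-proxy for $C_{n,p}$ for every $\epsilon\in(0,1)$. For $p>1$, it is a $(\frac12,2n^{p-1})$-proxy.

*Proof.* The vector $(|x_u-x_v|)_{uv}$ is the integral over $\theta$ of the cuts of the sets $\{v:x_v\le\theta\}$. Similarly, $(\min(|x_u-x_v|,r))_{uv}$ is half the integral of the cuts of $\{v:x_v\in[\theta,\theta+r]\}$. For $p<1$, we have
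$$|s|^p=p(1-p)\int_0^\infty\min(|s|,r)\,r^{p-2}\,dr.$$
So for $p\le1$, every codeword lies in the cone of cuts.

For $p>1$, sort the values of $x$. Let $\alpha_{uv}$ be the sum of the $p$-th powers of the consecutive gaps between $x_u$ and $x_v$. Then $\alpha$ lies in the cone of cuts, and the codeword $c$ of $x$ satisfies $\alpha\le c\le n^{p-1}\alpha$. Hence every $(1\pm\frac12)$ cut sparsifier has $\langle\nu,c\rangle\le\frac32n^{p-1}\langle\mu,c\rangle$. ∎

For the rest of this section, let $B$ be as in Theorem 1.2 and put $R=\mathrm{NRD}(B)$. We have $R\ge n-1$. Indeed, Lemma 2.2(2), applied with $x$ the indicator of a leaf, shows that no edge of a spanning star is in the closure of the others.

### 5.2 A Triangle Inequality for Boolean Codes

*Proof of Theorem 1.2, Item 1.* Put $\ell=\lceil(4K)^{1/(p-1)}\rceil$. It suffices to show that
$$R=\Omega\big(n^{3/2}/(\ell^3\sqrt{\ln n})\big).\tag5$$
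If $\ell>\sqrt{n/\ln n}$, this follows from $R\ge n-1$. Otherwise, let $\Sigma=\{0,\dots,\ell\}$ and $g=\lceil\sqrt{n/\ln n}/\ell\rceil$. Then $24\sigma g\le n$ for large $n$.

For a balanced labeling $h$, let $c_{uv}=|h(u)-h(v)|^p$. Take $\alpha$ with $c\le\alpha\le Kc$ from Lemma 2.2, and let $b\in B^\vee$ be the $\ell^{-p}$-sample of $\alpha$. Then
$$D(0,\ell)\ge1-\exp(-1),\qquad D(i,i+1)\le K\ell^{-p}\le\frac1{4\ell}.$$

The word $b$ vanishes inside every class, so any symbol can serve as the base symbol. For $1\le i<\ell$, apply Lemma 4.1 to $B^\vee$ with $t=2$, base symbol $i$, and $y=(0,i+1)$. Unless $\varphi$ is an AND on $(\emptyset,\{1\},\{2\})$, it satisfies $\varphi(\{1,2\})\le\varphi(\{1\})+\varphi(\{2\})$. Taking expectations,
$$D(0,i+1)\le D(0,i)+D(i,i+1)+22\gamma+\frac{144\sigma R}{ng}.$$
Summing over $i$ gives
$$22\gamma+\frac{144\sigma R}{ng}\ge\frac1{3\ell}.$$
Since $\sigma\le2\ell$, either $R=\Omega(n^2/(\ell^4g\ln n))$ or $R=\Omega(ng/\ell^2)$. By the choice of $g$, both alternatives give (5). ∎

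### 5.3 A Spielman–Teng Example for Every Boolean Code

*Proof of Theorem 1.2, Item 2.* Put
$$L=\lceil\log_2n\rceil,\qquad g=\lceil288LR/n\rceil,\qquad G=4Lg.$$
Then $G=O(R\log^2(n)/n)$, so it suffices to show that $G=\Omega((n^{p-1}/K)^{1/(p+1)})$. This is clear if $G>n/8$, so assume $G\le n/8$.

*Cleaning.* By Lemma 2.4, there is a set $W$ of $\lfloor n/2\rfloor$ vertices such that a random $(g+2)$-subset $U$ of $V'=V\setminus W$ has
$$\mathbb E\,\mathrm{NRD}(B(W,U))\le18(g+2)R/n.$$
Let $B'$ consist of the words of $B$ that vanish inside $W$, restricted to the edges inside $V'$. Apply Lemma 2.1 to $B'$ a total of $L$ times, using the edges inside $U$ as the random sequence and $\theta=36R/(ng)$.

This gives edge sets $\binom{V'}2=\Gamma_0\supseteq\dots\supseteq\Gamma_L$, where $\Gamma_L$ has density at least $3/4$. For each $uv\in\Gamma_{r+1}$, a random $g$-subset $M$ of $V'\setminus\{u,v\}$ satisfies
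$$uv\in\mathrm{cl}_{B'}\Big(\Gamma_r\cap\tbinom{M\cup\{u,v\}}2\setminus\{uv\}\Big)\tag6$$
with probability at least $1/2$.

*Placing a thick path.* Let $\ell=\lfloor n/(2G)\rfloor-1\ge n/(4G)$. Choose random disjoint $G$-subsets $V_0,\dots,V_\ell$ of $V'$. An edge between $V_i$ and $V_j$ has *length* $|i-j|$.

Fix $uv\in\Gamma_{r+1}$, and condition on $u\in V_i$ and $v\in V_j$, where $|i-j|\ge2$. The middle layer $V_{\lfloor(i+j)/2\rfloor}$ is then a uniform $G$-subset of $V'\setminus\{u,v\}$. It can be coupled to contain $4L$ independent uniform $g$-subsets. So it contains a set $M$ satisfying (6), except with probability $n^{-4}$.

By a union bound, with probability more than $3/4$ this succeeds for all such $uv$ and $r$. Also, with probability at least $3/4$, some edge $e\in\Gamma_L$ joins $V_0$ to $V_\ell$. Fix layers with both properties.

*Propagating.* Let $F$ be the set of edges of length $0$ or $1$. We claim that every edge of $\Gamma_r$ of length at most $2^r$ lies in $\mathrm{cl}_{B'}(F)$. This is clear for $r=0$. If $uv\in\Gamma_{r+1}$ has length between $2$ and $2^{r+1}$, take $M$ in the middle layer satisfying (6). All other edges inside $M\cup\{u,v\}$ have length at most $2^r$, so the claim follows by induction.

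In particular, $e\in\mathrm{cl}_B(F\cup\binom W2)$. Let $x$ equal $i$ on $V_i$ and $0$ outside the layers. Lemma 2.2(2) gives $\ell^p\le K\ell G^2$. Hence $G^{p+1}\ge(n/4)^{p-1}/K$, as required. ∎

## 6 Applications to Valued CSPs

In this section, we prove Theorem 1.4. We choose a predicate that is nearly uncorrelated with every AND-free function. Theorem 2.7, which Carbonnel [Car22] used to bound non-redundancy, shows that there are few such functions.

### 6.1 Constructing the Predicate

Put $\tau=1/(20K^2)$. Let $\mathcal F$ be the set of functions $\psi:[w]^a\to\{0,1\}$ for which there is no box on which $\psi$ is the indicator of the top corner. Note that $\mathcal F$ contains the constant function $1$.

A set shattered by $\mathcal F$ contains no box. So Theorems 2.5 and 2.7 give $\ln|\mathcal F|=O_a(w^{a-2^{1-a}}\ln w)$. Choose random signs $\chi:[w]^a\to\{\pm1\}$. By Hoeffding's inequality and a union bound, for a suitable $w=K^{O_a(1)}$ there is a choice with
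$$|\mathbb E_v\,\chi(v)\psi(v)|\le\tau/40\qquad\text{for all }\psi\in\mathcal F,\tag7$$
where $v\in[w]^a$ is uniform.

Let $t=aw+1$, and divide the first $aw$ positions into $a$ blocks of size $w$. For $v\in[w]^a$, let $T(v)$ consist of the first $v_r$ positions of block $r$, for each $r$. Identify $\{0,1\}^t$ with $2^{[t]}$, and define
$$f(\emptyset)=f([t])=0,\qquad f(T(v))=\frac{3+\chi(v)}2,\qquad f=1\text{ elsewhere}.$$

### 6.2 Upper Bound on the Sparsifier Size

We use [KPS26, Theorem A.1]. For a code $C$ with entries in $\{0\}\cup[1,2]$, it gives $\mathrm{WS}(C,\epsilon)\le\mathrm{BACCL}\cdot\epsilon^{-2}\,\mathrm{polylog}(m/\epsilon)$. Here $\mathrm{BACCL}$ is the largest value of $\sum_i|A_i|$ over certain sequences of coordinate sets $A_i$ and subcodes $C_i$. We need only two properties of these sequences:

* $C_i$ vanishes on $A_j$ for all $j>i$.
* Either $A_i$ is a single coordinate on which $C_i$ is not identically zero, or $C_i$ shatters $A_i$ with a positive margin.

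*Proof of Theorem 1.4, Item 1.* Regard tuples as hyperedges, and insert the sets $A_i$ from last to first. The predicate $f$ vanishes only on constant inputs. So, just before $A_i$ is inserted, the assignments giving $C_i$ are constant on every connected component.

Suppose $A_i$ meets $r_i$ components. Then $C_i$ has at most $2^{r_i}$ patterns on $A_i$, so $|A_i|\le r_i$. No tuple of $A_i$ lies within one component, because $C_i$ would vanish there. Inserting $A_i$ therefore lowers the number of components by at least $r_i/2$. Thus $\mathrm{BACCL}\le2n$. ∎

### 6.3 Lower Bound on Proxies

*Proof of Theorem 1.4, Item 2.* Let $B$ be such a proxy, and put $R=\mathrm{NRD}(B)$. For a balanced labeling $h:V\to\{0,1\}$ with codeword $c$, take $\alpha$ and $\beta$ from Lemma 2.2. Their entries lie in $[0,2K]$, they vanish wherever $c$ does, and $|\alpha-\beta-c|\le1/5$.

Let $D_\alpha$ and $D_\beta$ be the densities of their $\tau$-samples. For $x\ge0$, we have $0\le x-(1-\exp(-x))\le x^2/2$. So for every $T\subseteq[t]$,
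$$|D_\alpha(T)-D_\beta(T)-\tau f(T)|\le\tau/5+2\tau^2K^2=0.3\,\tau.$$
Applying (7) to $\psi=1$ gives $\mathbb E_v\,\chi(v)f(T(v))\ge0.4$. Hence some $D\in\{D_\alpha,D_\beta\}$ satisfies
$$|\mathbb E_v\,\chi(v)D(T(v))|\ge\tau/20.$$

Apply Lemma 4.1 to the corresponding random word of $B^\vee$, with base symbol $0$, $y=1^t$, and $g=\lceil n^{1/a}\rceil$. The condition $24tg\le n$ holds because $n\ge(48t)^2$.

The corners of a box correspond to the sets $T_M$ of a family $(T_0,\dots,T_a)$. Here $T_0$ comes from the bottom corner, and $T_r$ is an interval of block $r$. So the function $v\mapsto\varphi(T(v))$ lies in $\mathcal F$ unless $\varphi$ is an AND on one of at most $w^{2a}$ families. By (7) and both items of the lemma,
$$\frac\tau{20}\le2\gamma+\frac\tau{40}+w^{2a}\Big(2^{a+2}\gamma+\frac{72t^2R}{ng^{a-1}}\Big).$$
Therefore $R\ge K^{-O_a(1)}\min\{n^2/(g\ln n),\ ng^{a-1}\}$, which is the stated bound. ∎

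## 7 Separating the Two Theories on Cayley Graphs

### 7.1 Upper Bound on the Sparsifier Size

The following bound is not new (see [HLM+26, BKMT26]). We include a short proof that covers arbitrary input weights.

**Proposition 7.1.** For $\epsilon\in(0,1)$ and $m=q^d$, we have $\mathrm{WS}(\mathrm{Cay}_{q,d},\epsilon)=O(\log^4(m)/\epsilon^2)$.

*Proof.* Process the nonzero generators in decreasing order of weight. Put each into the first layer in which it is not a $\{0,\pm1\}$-combination of the current members. A layer has distinct subset sums, so it has at most $\log_2m$ members.

A generator $u$ in layer $j\ge2$ is a signed sum of members of each earlier layer, all at least as heavy as $u$. For each codeword $c$, the map $u\mapsto\sqrt{c_u}$ is even and subadditive. So Cauchy–Schwarz gives $\mu_uc_u\le s_u\langle\mu,c\rangle$, where $s_u=\log_2(m)/(j-1)$. In the first layer, take $s_u=1$.

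We have $\sum_us_u=O(\log^3m)$. Keep $u$ with probability $\min\{1,\Theta(s_u\epsilon^{-2}\log m)\}$, and divide its weight by that probability. A Chernoff bound and a union bound over the $m$ codewords complete the proof. ∎

### 7.2 Lower Bound on Proxies

Let $B$ be as in Theorem 1.5. Put $R=\mathrm{NRD}(B)$, $r=d-6\ge5$, and $w=\lceil q^{2/r}\rceil$. By pigeonhole, some sphere $\|z\|^2=\rho$ contains at least $w^{r-2}/r$ points of $[w]^r$. Fix a set $Z$ of $g=\lceil q^{2-4/r}/r\rceil$ such points, and let $L=\lceil2\rho\ln q\rceil$. For large $q$,
$$g\le q^2,\qquad\rho\le4rq^{4/r},\qquad L\le3\rho\ln q\le q.$$
Distinct $z,z'\in Z$ remain distinct modulo $q$, and they satisfy $0\le\langle z,z'\rangle\le\rho-1$.

If $R>g/(8L)$, then $R\ge q^{2-8/r}/(96r^2\ln q)$, and the theorem holds. So assume $R\le g/(8L)$.

Apply Lemma 2.1 a total of $L$ times to the sequence $(u_0+Yz)_{z\in Z}$, where $u_0\in\mathbb F_q^d$ and $Y\in\mathbb F_q^{d\times r}$ are uniform and $\theta=R/g$. We obtain sets $\mathbb F_q^d=\Gamma_0\supseteq\dots\supseteq\Gamma_L$, where $\Gamma_L$ has density at least $3/4$.

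Conditioned on $u_0+Yz=u$, the pair $(z,Y)$ is still uniform. So for each $i<L$ and $u\in\Gamma_{i+1}$, we can fix a point $z=z(u,i)\in Z$ and a set $\mathcal Y(u,i)$ containing at least half of all matrices, such that
$$u\in\mathrm{cl}_B\big(\Gamma_i\cap\{u+Y(z'-z):z'\in Z\setminus\{z\}\}\big)\qquad\text{for all }Y\in\mathcal Y(u,i).\tag8$$

We want to prescribe $x^\top Y$ without losing (8). Call $(u,i)$ *bad* for $x\ne0$ if some row vector $v\in\mathbb F_q^r$ has $\Pr[Y\in\mathcal Y(u,i)\mid x^\top Y=v]<1/4$.

**Claim 7.2.** Some $x\ne0$ has at most $4q^{r+2}$ bad pairs.

*Proof.* Fix $(u,i)$. Let $\psi$ be the indicator of $\mathcal Y(u,i)$ minus its mean, and let $\psi_x=\mathbb E[\psi\mid x^\top Y]$. This function depends only on the line spanned by $x$.

For distinct lines, the vectors $x^\top Y$ are pairwise independent. So the functions $\psi_x$ are projections of $\psi$ onto orthogonal subspaces, and
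$$\sum_{\text{lines}}\mathbb E\,\psi_x^2\le\mathbb E\,\psi^2\le\tfrac14.$$
If $(u,i)$ is bad for $x$, then $\mathbb E\,\psi_x^2\ge q^{-r}/16$. Hence each pair is bad for at most $4q^r$ lines. There are at most $Lq^d\le q^{d+1}$ pairs and at least $q^{d-1}$ lines, so the claim follows by averaging. ∎

Fix this $x$, and let $X$ be the set of $u$ that occur in a bad pair. Let $|u|$ be the absolute value of the representative of $\langle u,x\rangle$ in $(-q/2,q/2)$. Put
$$F=\{u:|u|\le\rho\},\qquad t_i=\rho\Big(1-\frac1{2\rho}\Big)^{-i}.$$

**Claim 7.3.** For $0\le i\le L$, every $u\in\Gamma_i\setminus X$ with $|u|\le t_i$ lies in $\mathrm{cl}_B(F)$.

*Proof.* We use induction on $i$. The case $i=0$ is immediate. Let $u\in\Gamma_{i+1}\setminus X$ satisfy $\rho<|u|\le t_{i+1}$, and let $T$ be the representative of $\langle u,x\rangle$. Put $s=\mathrm{sign}(T)\lfloor|T|/\rho\rfloor$ and $z=z(u,i)$. Choose $Y$ uniformly subject to $x^\top Y=sz^\top$.

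For $z'\ne z$, the point $u'=u+Y(z'-z)$ satisfies
$$\langle u',x\rangle\equiv T-s(\rho-\langle z,z'\rangle)\pmod q.$$
Since $1\le\rho-\langle z,z'\rangle\le\rho$, we get $|u'|\le|T|-|s|\le(1-\frac1{2\rho})|T|\le t_i$.

Each $u'$ is uniform on an affine hyperplane, because $z'-z\ne0$ modulo $q$. So some $u'$ lies in $X$ with probability at most $g|X|/q^{d-1}\le4/q<1/4$. On the other hand, $u\notin X$ gives $\Pr[Y\in\mathcal Y(u,i)]\ge1/4$.

Thus some $Y$ satisfies (8) and has no $u'$ in $X$. By induction, all points on the right side of (8) lie in $\mathrm{cl}_B(F)$. Hence so does $u$. ∎

*Proof of Theorem 1.5.* We have $t_L\ge q$. The points with $|u|\ge q/4$ have density at least $1/2-1/q$, the set $\Gamma_L$ has density at least $3/4$, and $X$ has density at most $4q^{-4}$. So Claim 7.3 gives some $u\in\mathrm{cl}_B(F)$ with $|u|\ge q/4$. This point has $c^x_u\ge1$.

Choose $F_0\subseteq F$ with the same closure as $F$ and with $|F_0|\le R$. Every $u'\in F_0$ has $c^x_{u'}\le2\pi^2\rho^2/q^2$. By Lemma 2.2(2),
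$$1\le KR\cdot\frac{2\pi^2\rho^2}{q^2}.$$
Since $\rho\le4rq^{4/r}$, we conclude that $R\ge q^{2-8/r}/(320Kr^2)$. ∎

## References

[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[BBM12] J. Balogh, B. Bollobás, and R. Morris. Graph bootstrap percolation. *Random Structures & Algorithms*, 2012.

[BCK20] C. Bessiere, C. Carbonnel, and G. Katsirelos. Chain length and CSPs learnable with few queries. *AAAI*, 2020.

[BG25] J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025. arXiv:2411.03451.

[BGP25] J. Brakensiek, V. Guruswami, and A. Putterman. Tight bounds for sparsifying random CSPs. arXiv:2508.13345.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

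[BK96] A. Benczúr and D. Karger. Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time. *STOC*, 1996.

[BKMT26] A. Basu, P. K. Kothari, R. Meka, and S. Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.

[BSS09] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[Car22] C. Carbonnel. On redundancy in constraint satisfaction problems. *CP*, 2022.

[CGFS86] F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[CST22] A. Chen, J. Shi, and L. Trevisan. Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification. *SODA*, 2022. arXiv:2008.05648.

[Erd64] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.

[FK17] A. Filtser and R. Krauthgamer. Sparsification of two-variable valued constraint satisfaction problems. *SIAM J. Discrete Math.*, 2017.

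[HLM+26] J.-T. Hsieh, D. Z. Lee, S. Mohanty, A. Putterman, and R. Y. Zhang. Sparsifying Cayley graphs on every group. *SODA*, 2026.

[KPS24] S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

[KPS25] S. Khanna, A. Putterman, and M. Sudan. Efficient algorithms and new characterizations for CSP sparsification. *STOC*, 2025.

[KPS26] S. Khanna, A. Putterman, and M. Sudan. A unified theory of sparsification. arXiv preprint, July 2026.

[Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

[She72] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*, 1972.

[ST11] D. Spielman and S.-H. Teng. Spectral sparsification of graphs. *SIAM J. Comput.*, 2011. arXiv:0808.4134.
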